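\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Edit Distance in Graph Embeddings: A Sharp Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph kernels and graph neural networks represent a graph by a vector that does not depend on the names of its vertices. Ideally, two such vectors are close exactly when a few edge edits turn one graph into the other. How well any representation can meet this goal has not been known.

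We answer this question up to logarithmic factors. Let $d$ be the normalized Frobenius distance between optimally aligned adjacency matrices, so that $d^2$ is the normalized graph edit distance. We construct invariant features of $n$-vertex graphs whose Euclidean distance lies between $d^2/\operatorname{polylog}(n)$ and $d$. We also prove that no invariant feature map, of any dimension or computational cost, improves the exponent $2$.

It follows that the optimal Euclidean distortion is $n^{1/2+o(1)}$ for the Frobenius distance, and that the optimal Euclidean and $L_1$ distortions are both $n^{1+o(1)}$ for the edit distance. Finally, we show that a hereditary class of graphs has features with size-independent guarantees if and only if its VC dimension is finite.
\end{abstract}

\section{Introduction}

Most learning algorithms expect vectors, while molecules, circuits and networks come as graphs. A graph must therefore be mapped to a vector, and the result should be the same for every ordering of its vertices. The usual measure of such a map is its expressive power, that is, which non-isomorphic graphs it tells apart. Clustering, retrieval and regression need more than this, because they depend on how far apart the vectors are.

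\paragraph{Stability and separation in invariant learning.}
A feature map should move little when its input moves little, and it should keep distant inputs apart. Bilipschitz invariant theory studies these two requirements for data that is defined up to a group action \cite{CIM,MQ,BDMQV}. For message-passing networks they have been studied with respect to pseudometrics adapted to the Weisfeiler--Leman test \cite{CJ,DD}. Those pseudometrics vanish on some non-isomorphic pairs, so they do not control the distance between the graphs themselves.

\paragraph{Motivating example: similarity search.}
A user wants the graph in a database that can be turned into a query graph with the fewest edits. Aligning the query with every stored graph is expensive. Practical systems learn graph embeddings that predict the edit distance \cite{SimGNN}, and some use the norm of a difference of embeddings as the prediction, so that the database can be indexed \cite{GREED}. The worst-case accuracy of such a system is limited by the geometry of the space of graphs, however well the system is trained.

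\paragraph{Graph edit distance.}
The edit distance is the least number of edge insertions and deletions that makes two graphs isomorphic. Up to normalization, its square root is the Frobenius distance between adjacency matrices, minimized over relabelings. Grohe \cite{Grohe} raised the problem of relating the distances induced by vector embeddings to these matrix distances. We study the problem with no restriction on the embedding:
\begin{quote}
\emph{How accurately can the distance between invariant feature vectors reflect the edit distance between graphs?}
\end{quote}

\paragraph{Known bounds.}
Blum-Smith, Derksen, Mixon, Qaddura and Vose \cite{BDMQV} showed that spaces of matrices modulo relabeling have unbounded Euclidean distortion, and asked how distortion grows with the size of the group. The general upper bound for finite groups in \cite{MQ} is polynomial in the order of the group, here $n!$. For simple graphs it is better to give each isomorphism class its own coordinate. This has distortion $O(n^2)$ for the edit distance and $O(n)$ for the Frobenius distance. We know of no published polynomial improvement on these trivial bounds. Nor do we know of a polynomial lower bound for the Frobenius distance in Hilbert space, or for the edit distance in $L_1$. Subgraph densities control the weaker cut distance, with an exponential loss \cite{BCLSV}. For classes of finite VC dimension, the compactness results of Lov\'asz and Szegedy \cite{LS} link the cut and edit distances qualitatively.

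\paragraph{Related techniques.}
Describing each vertex by its adjacency to a few anchor vertices is a classical idea \cite{BES}. It is used in additive approximation of graph alignment \cite{AFK} and in isomorphism testing \cite{FM,CGMS}. The closest result to ours is due to Dahan, Grohe, Neuen and Novotn\'y \cite{DGNN}. They bound, in terms of $1/\varepsilon$ and the VC dimension, the Weisfeiler--Leman dimension needed to tell isomorphic graphs from $\varepsilon$-far ones. An embedding must in addition vary slowly between graphs that are close but not isomorphic. To obtain this we use consistent sampling \cite{Broder,KT,Charikar} along a tree of vertex partitions. Our lower bounds combine the Fourier argument of Khot and Naor \cite{KN} for quotients of the cube with the parity gadgets of Cai, F\"urer and Immerman \cite{CFI}, which were applied to robust isomorphism in \cite{OWWZ}.

\paragraph{Main results.}
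Section~\ref{sec:formulation} defines the problem and the features. The results are stated in Section~\ref{sec:main}, and all proofs are in the appendices. Theorem~\ref{thm:upper} gives features that are $1$-Lipschitz for the Frobenius distance $d$ and that separate graphs by $d^2$, up to logarithms. Theorem~\ref{thm:lower} shows that this square law is optimal. Corollary~\ref{cor:distortion} deduces the growth exponents of the optimal distortion. Theorem~\ref{thm:dichotomy} shows that finite VC dimension is exactly what a hereditary class needs for guarantees that do not depend on the number of vertices. Section~\ref{sec:outlook} describes what remains open, including the exact powers of the logarithms.

\section{Problem formulation}\label{sec:formulation}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

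\subsection{Graphs modulo relabeling}

Let $\calG_n$ be the set of simple graphs on $[n]$, identified with their adjacency matrices. For a permutation $\pi$, write $B^\pi(u,v)=B(\pi u,\pi v)$. Define
\begin{equation}
|A-B|=\frac1{n^2}\sum_{u,v}|A(u,v)-B(u,v)|,\qquad
\delta(A,B)=\min_\pi|A-B^\pi|,\qquad d=\sqrt\delta .
\end{equation}
Thus $n^2\delta/2$ is the edit distance, and $nd$ is the Frobenius distance modulo relabeling. Non-isomorphic graphs satisfy $2/n^2\le\delta\le1$.

The VC dimension of a graph is that of the family of its vertex neighborhoods. For an integer $r\ge1$, let $\calG_{n,r}$ consist of the graphs in $\calG_n$ of VC dimension at most $r$. There are at most $n$ neighborhoods, so $\calG_{n,r}=\calG_n$ when $r\ge\log_2n$.

\begin{definition}
A map on a set of graphs is \emph{invariant} if it takes equal values on isomorphic graphs. A \emph{feature map} is an invariant map $F$ into a Hilbert space. Its \emph{separation} and \emph{oscillation} at scale $\varepsilon$ are
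\begin{equation}
\sep_F(\varepsilon)=\min_{\delta(A,B)\ge\varepsilon}\norm{F(A)-F(B)},\qquad
\osc_F(\varepsilon)=\max_{\delta(A,B)\le\varepsilon}\norm{F(A)-F(B)}.
\end{equation}
It is \emph{stable} if $\norm{F(A)-F(B)}\le d(A,B)$ for all $A,B$.
\end{definition}

Every positive semidefinite graph kernel and every invariant network with vector output defines a feature map, which becomes stable after rescaling. Invariant maps into $L_1$ are also covered. Indeed, send $f\in L_1$ to the function $\widehat f(x,y)=\mathbf 1\{y\le f(x)\}-\mathbf 1\{y\le0\}$, where $y\in\mathbb R$. Then
\begin{equation}\label{eq:root}
\|\widehat f-\widehat g\|_{L_2}^2=\norm{f-g}_1 .
\end{equation}
The \emph{distortion} of a map is the ratio of its best upper and lower Lipschitz constants.

\subsection{Feature algorithms}

\paragraph{The alignment process.}
A \emph{consistent sampler} on a finite set $X$ is a random map $S$ from probability vectors on $X$ to $X$ such that, for all $p$ and $q$,
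\begin{equation}\label{eq:sampler}
S(p)\sim p,\qquad \pr[S(p)\ne S(q)]\le\norm{p-q}_1 .
\end{equation}
Lemma~\ref{lem:sampler} recalls a construction. Fix $K=2^J$ with $J\ge1$. A \emph{seed} $\omega=(S_1,\dots,S_J)$ consists of independent consistent samplers, with $S_j$ on $\{0,1\}^{2^j}$. Given $K$ anchor vertices, Algorithm~\ref{alg:align} uses the seed to select a cell of vertices that the anchors cannot tell apart.

\begin{algorithm}[ht]
\caption{\texttt{Alignment to a seed}}\label{alg:align}
\textbf{Input:} A graph $A$, anchors $s\in[n]^K$, and a seed $\omega$.\\
\textbf{Output:} A nonempty cell $Q_{A,s}(\omega)\subseteq[n]$.
\begin{enumerate}
\item For $1\le j\le J$, give each vertex the label $\varphi_j(u)=(A(u,s_1),\dots,A(u,s_{2^j}))$.
\item Set $Q_0=[n]$. For $j=1,\dots,J$, let $p_j$ be the empirical distribution of $\varphi_j$ on $Q_{j-1}$, and set $a_j=S_j(p_j)$ and $Q_j=\{u:\varphi_j(u)=a_j\}$.
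\item Return $Q_J$.
\end{enumerate}
\end{algorithm}

Let $W_{A,s}(\omega,\omega')\in[0,1]$ be the average of $A$ over $Q_{A,s}(\omega)\times Q_{A,s}(\omega')$. We regard $W_{A,s}$ as an element of $L_1$ of two independent seeds. It is an approximate copy of $A$ in which seeds replace the names of the vertices.

\paragraph{The averaging process.}
The function $W_{A,s}$ still depends on the anchors. Algorithm~\ref{alg:hist} compresses it to a binary word, and records the distribution of this word over all choices of anchors. The word will be long enough that two distant graphs are unlikely to match by chance, even when their anchors are chosen to favor a match.

\begin{algorithm}[ht]
\caption{\texttt{Histogram features}}\label{alg:hist}
\textbf{Input:} A graph $A$, and $\mathsf z=(\omega_\ell,\omega'_\ell,\theta_\ell)_{\ell=1}^M$, made of independent seeds and independent uniform numbers $\theta_\ell\in[0,1]$.\\
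\textbf{Output:} A probability vector $\Psi_{\mathsf z}(A)$ on $\{0,1\}^M$.
\begin{enumerate}
\item For each $s\in[n]^K$, form the word $Y(A,s)=\big(\mathbf 1\{\theta_\ell\le W_{A,s}(\omega_\ell,\omega'_\ell)\}\big)_{\ell=1}^M$.
\item Return the empirical distribution of these $n^K$ words.
\end{enumerate}
\end{algorithm}

We write $\Psi(A)$ for the function $\mathsf z\mapsto\Psi_{\mathsf z}(A)$, with the $L_1$ distance
\[
\norm{\Psi(A)-\Psi(B)}_1=\E_{\mathsf z}\norm{\Psi_{\mathsf z}(A)-\Psi_{\mathsf z}(B)}_1 .
\]
Since $W_{A^\pi,s}=W_{A,\pi s}$, the map $\Psi$ is invariant.

\subsection{Features at a single scale}

\begin{proposition}\label{prop:scale}
Fix $r\ge1$ and $\varepsilon\in(0,1]$, and let $\lambda=\min\{\log(en),\,r\log(er/\varepsilon)\}$. There are $K\le C\lambda/\varepsilon$ and $M\le C\lambda^2/\varepsilon^2$ for which the map $\Psi^\varepsilon$ of Algorithm~\ref{alg:hist} has the following properties for all $A,B\in\calG_{n,r}$.
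\begin{enumerate}
\item (Stability.) With $L_\varepsilon=C\varepsilon^{-2}\lambda^3\log(e\lambda/\varepsilon)$,
\[
\norm{\Psi^\varepsilon(A)-\Psi^\varepsilon(B)}_1\le L_\varepsilon\,\delta(A,B).
\]
\item (Separation.) If $\delta(A,B)\ge\varepsilon$, then $\norm{\Psi^\varepsilon(A)-\Psi^\varepsilon(B)}_1\ge1$.
\end{enumerate}
\end{proposition}

The stability comes from a cancellation. If a fraction $\delta$ of the entries of $A$ changes, then on average at most a fraction $k\delta$ of the vertices change their adjacency to the first $k$ anchors. However, vertices that agree on the first $k/2$ anchors have neighborhoods within relative distance about $\lambda/k$. Each level of Algorithm~\ref{alg:align} therefore contributes only $O(\lambda\delta)$ to the change in $W_{A,s}$.

\section{Main results}\label{sec:main}

We first determine the best separation that a stable feature map can have at each scale. We then deduce the optimal distortion, and finally ask when the guarantees can be independent of $n$.

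\subsection{The square law}

\begin{thm}[Stable features]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item (All graphs.) There is a stable feature map $F$ on $\calG_n$ such that, for all non-isomorphic $A,B$,
\begin{equation}\label{eq:upper}
\norm{F(A)-F(B)}\ge c\max\left\{\frac1n,\ \frac{\delta(A,B)}{\log^{5/2}n}\right\}.
\end{equation}
\item (Bounded VC dimension.) There is a stable feature map $F$ on $\calG_{n,r}$ such that, whenever $\delta=\delta(A,B)>0$,
\begin{equation}\label{eq:upperVC}
\norm{F(A)-F(B)}\ge\frac{c\,\delta}{r^{3/2}\log^3(er/\delta)} .
\end{equation}
\end{enumerate}
\end{thm}

Since $\delta=d^2$, the feature distance lies between $d^2$, up to logarithms, and $d$. In similarity search, suppose the database contains a graph at normalized edit distance $\delta_*$ from the query. Then the nearest neighbor in feature space is at normalized edit distance at most $C\sqrt{\delta_*}\log^{5/2}n$.

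The next result applies to every feature map.

\begin{thm}[Optimality]\label{thm:lower}
There is an absolute constant $C$ such that, for $n\ge C$ and $0<\varepsilon\le1/C$, every feature map $F$ on $\calG_{n,14}$ satisfies
\begin{equation}\label{eq:lower}
\sep_F(\varepsilon)\le C\,\osc_F\big(C(\varepsilon+1/n)^2\big).
\end{equation}
\end{thm}

A stable map has $\osc_F(t)\le\sqrt t$, so \eqref{eq:lower} gives $\sep_F(\varepsilon)\le C\max\{1/n,\varepsilon\}$. Thus the single map in \eqref{eq:upper} is optimal at all these scales at once, up to $O(\log^{5/2}n)$. Taking $\varepsilon=1/n$ shows that a stable map with $\norm{F(A)-F(B)}\ge a\,d(A,B)^\theta$ must have $a\le Cn^{\theta/2-1}$. Every exponent $\theta<2$ therefore costs a power of $n$, even on graphs of bounded VC dimension.

\subsection{Optimal distortion}

\begin{corollary}\label{cor:distortion}
The least distortion of an invariant map on $\calG_n$ obeys the following bounds.
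\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Distance & Target & Lower bound & Upper bound\\
\hline
Frobenius, $d$ & Hilbert space & $c\sqrt n$ & $C\sqrt n\log n$\\
Edit, $\delta$ & $L_1$ & $cn$ & $Cn\log^2n$\\
Edit, $\delta$ & Hilbert space & $cn$ & $Cn\log^{5/2}n$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

The first lower bound also holds for real symmetric matrices modulo relabeling, since that space contains the simple graphs. For the last row, recall that \emph{labeled} graphs form a Hamming cube, whose Euclidean distortion is $\binom n2^{1/2}$ \cite{Enflo}. Hence, for the edit distance, invariance under all $n!$ relabelings raises the Euclidean distortion by at most a polylogarithmic factor.

\subsection{Growing number of vertices}

A class $\calP$ of graphs is \emph{hereditary} if it is closed under isomorphism and under taking induced subgraphs. We say that $\calP$ has \emph{size-independent features} if there are feature maps $F_n$ on $\calP\cap\calG_n$ and nondecreasing functions $\alpha_-,\alpha_+:(0,1]\to(0,\infty)$, with $\alpha_+(t)\to0$ as $t\to0$, such that
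\begin{equation}
\alpha_-(\delta(A,B))\le\norm{F_n(A)-F_n(B)}\le\alpha_+(\delta(A,B))
\end{equation}
for all $n$ and all non-isomorphic $A,B\in\calP\cap\calG_n$.

\begin{thm}[VC dichotomy]\label{thm:dichotomy}
A hereditary class $\calP$ has size-independent features if and only if its graphs have bounded VC dimension. If the VC dimension is unbounded, then for $n\ge C$ every feature map $F$ on $\calP\cap\calG_n$ satisfies
\begin{equation}\label{eq:dichotomy}
\sep_F(c)\le C\,\osc_F(C/\log n).
\end{equation}
\end{thm}

There is no intermediate behavior. Either the square law \eqref{eq:upperVC} holds, or no size-independent guarantee of any form is possible. In particular, the factor $\log^{5/2}n$ in \eqref{eq:upper} cannot be replaced by $o(\sqrt{\log n})$.

\section{Perspective and future work}\label{sec:outlook}

We have found the exponents that govern Euclidean representations of simple graphs under edits. Three questions remain.

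\paragraph{Logarithmic factors.}
Our bounds are not tight up to constants. The best power of $\log n$ in \eqref{eq:upper} lies between $1/2$ and $5/2$. We do not know whether any logarithm is needed in Corollary~\ref{cor:distortion}.

\paragraph{Computational cost.}
For one value of $\mathsf z$, Algorithm~\ref{alg:hist} enumerates $n^{O(\lambda/\varepsilon)}$ anchor sequences. At a fixed scale, this number is polynomial for bounded VC dimension and quasipolynomial in general. We do not claim that the maps of Theorem~\ref{thm:upper}, which use all scales, are efficiently computable. It would be useful to know whether standard higher-order networks can attain the square law.

\paragraph{Weighted graphs.}
Our upper bounds concern simple graphs, where the squared Frobenius distance is an $L_1$ distance. This identity fails for real weights. A square law for the Frobenius distance with bounded real weights seems to need a smoother substitute for consistent sampling.

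\begin{thebibliography}{99}\small
\bibitem{AFK} S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.}, 92, 2002.
\bibitem{BES} L. Babai, P. Erd\H{o}s, and S. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.}, 9, 1980.
\bibitem{SimGNN} Y. Bai, H. Ding, S. Bian, T. Chen, Y. Sun, and W. Wang. SimGNN: A neural network approach to fast graph similarity computation. In \emph{WSDM}, 2019.
\bibitem{BDMQV} B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{BCLSV} C. Borgs, J. Chayes, L. Lov\'asz, V. S\'os, and K. Vesztergombi. Convergent sequences of dense graphs I. \emph{Adv. Math.}, 219, 2008.
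\bibitem{BLLPT} N. Bousquet, A. Lagoutte, Z. Li, A. Parreau, and S. Thomass\'e. Identifying codes in hereditary classes of graphs and VC-dimension. \emph{SIAM J. Discrete Math.}, 29, 2015.
\bibitem{Broder} A. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{CIM} J. Cahill, J. W. Iverson, and D. G. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241, 2023.
\bibitem{CFI} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem{CGMS} S. Chakraborty, A. Ghosh, G. Mishra, and S. Sen. Interplay between graph isomorphism and earth mover's distance in the query and communication worlds. In \emph{RANDOM}, 2021.
\bibitem{Charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
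\bibitem{CJ} C.-Y. Chuang and S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. In \emph{NeurIPS}, 2022.
\bibitem{DGNN} A. Dahan, M. Grohe, D. Neuen, and T. Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. Preprint, 2026.
\bibitem{DD} Y. Davidson and N. Dym. On the H\"older stability of multiset and graph neural networks. In \emph{ICLR}, 2025.
\bibitem{Enflo} P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8, 1969.
\bibitem{FM} E. Fischer and A. Matsliah. Testing graph isomorphism. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem{Gallager} R. G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{Grohe} M. Grohe. word2vec, node2vec, graph2vec, X2vec: Towards a theory of vector embeddings of structured data. In \emph{PODS}, 2020.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
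\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 49, 2002.
\bibitem{LS} L. Lov\'asz and B. Szegedy. Regularity partitions and the topology of graphons. In \emph{An Irregular Mind}, Springer, 2010.
\bibitem{Lozin} V. Lozin. Graph parameters and Ramsey theory. In \emph{IWOCA}, 2017.
\bibitem{MQ} D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156, 2022.
\bibitem{OWWZ} R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{SODA}, 2014.
\bibitem{Pikhurko} O. Pikhurko. An analytic approach to stability. \emph{Discrete Math.}, 310, 2010.
\bibitem{GREED} R. Ranjan, S. Grover, S. Medya, V. Chakaravarthy, Y. Sabharwal, and S. Ranu. GREED: A neural framework for learning graph distance functions. In \emph{NeurIPS}, 2022.
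\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}

The results in this section are known or are routine consequences of known results.

\subsection{Consistent sampling and fractional alignments}

\begin{lem}[\cite{Broder,KT}]\label{lem:sampler}
Every finite set $X$ has a consistent sampler.
\end{lem}

\begin{proof}
Draw independent uniform points $(x_i,y_i)\in X\times[0,1]$, and let $S(p)=x_i$ for the first $i$ with $y_i<p(x_i)$. Then $S(p)\sim p$. We have $S(p)=S(q)$ if the first point below $\max(p,q)$ is also below $\min(p,q)$. This fails with probability $\norm{p-q}_1/\norm{\max(p,q)}_1\le\norm{p-q}_1$.
\end{proof}

The next lemma is a form of Pikhurko's comparison between fractional and ordinary edit distance \cite{Pikhurko}.

\begin{lem}\label{lem:frac}
Let $U$ and $U'$ be uniform on $[n]$, with any joint law, and let $(V,V')$ be an independent copy of $(U,U')$. There is a random permutation $\tau$, independent of $U$, such that $(U,\tau U)$ has the law of $(U,U')$ and, for all $A,B\in\calG_n$,
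\begin{equation}
\delta(A,B)\le\E|A-B^\tau|\le3\,\E|A(U,V)-B(U',V')| .
\end{equation}
\end{lem}

\begin{proof}
The Birkhoff--von Neumann theorem provides $\tau$. Let $\tau'$ and $\tau''$ be independent copies of it, and put
\[
f(\tau,\tau')=\frac1{n^2}\sum_{u,v}|A(u,v)-B(\tau u,\tau'v)|,\qquad
g(\tau,\tau')=\frac1{n^2}\sum_{x,v}|B(x,\tau v)-B(x,\tau'v)| .
\]
Substituting $x=\tau u$ gives $f(\tau,\tau)\le f(\tau,\tau')+g(\tau,\tau')$. Substituting $x=\tau''u$ gives $g(\tau,\tau')\le f(\tau'',\tau)+f(\tau'',\tau')$. Each of the three terms $f$ with independent arguments has mean $\E|A(U,V)-B(U',V')|$.
\end{proof}

\subsection{Anchors and neighborhoods}

Define the distance between the neighborhoods of two vertices by
\[
\rho_A(u,u')=\frac1n\sum_v|A(u,v)-A(u',v)| .
\]
The \emph{cell diameter} of a sequence of anchors is the largest value of $\rho_A(u,u')$ over pairs $u,u'$ with the same adjacency to every anchor. Removing anchors cannot decrease it.

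\begin{lem}\label{lem:vc}
Let $A\in\calG_{n,r}$.
\begin{enumerate}
\item The expected cell diameter of $k\ge1$ independent uniform anchors is at most
\[
C\min\{\log(en),\,r\log(ek)\}/k .
\]
\item For $\eta\in(0,1)$ there is a map $u\mapsto\tilde u$ of $[n]$ into itself, with $\rho_A(u,\tilde u)\le\eta$ for all $u$, that takes at most $\min\{n,\,e(r+1)(2e/\eta)^r\}$ values.
\end{enumerate}
\end{lem}

\begin{proof}
If the cell diameter exceeds $t$, then the anchors miss a symmetric difference of two neighborhoods that has density greater than $t$. By a union bound, this has probability at most $n^2e^{-kt}$. For $t\ge8/k$, the $\varepsilon$-net theorem \cite{BEHW} also bounds the probability by $2\Pi(2k)2^{-kt/2}$, where $\Pi$ is the growth function of the family of symmetric differences. Sauer's lemma gives $\Pi(2k)\le(2k+1)^{2r}$. Integrating the two tail bounds proves the first part.

By Haussler's packing theorem \cite{Haussler}, a set family of VC dimension at most $r$ whose pairwise symmetric differences have density at least $\eta$ has at most $e(r+1)(2e/\eta)^r$ members. For the second part, map each vertex to a nearest point of a maximal $\eta$-separated set.
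\end{proof}

\subsection{Functions that are invariant under a code}\label{sec:codes}

We use the following theorem of Gallager \cite[Chapter~2]{Gallager}. There is $\kappa>0$ such that, for every sufficiently large multiple $m$ of $6$, some matrix $H\in\bF_2^{(m/2)\times m}$ has three ones in each column, six ones in each row, and no nonzero vector of Hamming weight less than $\kappa m$ in its kernel. Fix such a matrix, and let $Z\subset\bF_2^m$ be its row space. Then $|Z|\le2^{m/2}$ and $Z^\perp=\ker H$. We write $e_1,\dots,e_m$ for the standard basis of $\bF_2^m$.

\begin{lem}[Khot--Naor argument \cite{KN}]\label{lem:poincare}
Let $f$ map $\bF_2^m$ to a Hilbert space, with $f(b+z)=f(b)$ for all $z\in Z$. Every set containing at least half of all pairs $(b,b')$ contains a pair with
\[
\norm{f(b)-f(b')}^2\le\kappa^{-1}\max_{x,i}\norm{f(x)-f(x+e_i)}^2 .
\]
\end{lem}

\begin{proof}
The Walsh coefficients $f_\xi$ vanish unless $\xi\in Z^\perp$. For independent uniform $b,b',i$, Parseval's identity gives
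\[
\E\norm{f(b)-f(b+e_i)}^2=\sum_\xi\frac{4\operatorname{wt}(\xi)}{m}\norm{f_\xi}^2\ge4\kappa\sum_{\xi\ne0}\norm{f_\xi}^2=2\kappa\,\E\norm{f(b)-f(b')}^2 .
\]
The average over the given set is at most twice the average over all pairs.
\end{proof}

\begin{lem}\label{lem:far}
If $P\subset\bF_2^m$ has at most $2\cdot2^{m/2}$ elements, then a uniform vector is within Hamming distance $m/20$ of $P$ with probability at most $2e^{-m/20}$.
\end{lem}

\begin{proof}
Hoeffding's inequality and a union bound give $2\cdot2^{m/2}e^{-2(0.45)^2m}\le2e^{-m/20}$.
\end{proof}

\section{Proof of Proposition \ref{prop:scale}}

\subsection{Fixed anchors}

Fix $A,B\in\calG_n$ and $s,t\in[n]^K$. Let $\varphi_j$ and $\psi_j$ be the labels that Algorithm~\ref{alg:align} assigns for $(A,s)$ and $(B,t)$. Let the labels at level $0$ be empty. For the analysis only, add a last level with labels
\[
\varphi_{J+1}(u)=(\varphi_J(u),u),\qquad \psi_{J+1}(u)=(\psi_J(u),u),
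\]
and an independent consistent sampler $S_{J+1}$ on $\{0,1\}^K\times[n]$.

Let $\eta_j$ be the fraction of vertices $u$ with $\varphi_j(u)\ne\psi_j(u)$. Note that $\eta_{J+1}=\eta_J$. Put $D_0(A,s)=1$, and for $1\le j\le J$ let $D_j(A,s)$ be the cell diameter of the first $2^j$ anchors.

\begin{lem}\label{lem:fixed}
With this notation,
\begin{align}
\norm{W_{A,s}-W_{B,t}}_1&\ge\tfrac13\,\delta(A,B)-2D_J(A,s)-2D_J(B,t),\label{eq:Wlower}\\
\norm{W_{A,s}-W_{B,t}}_1&\le|A-B|+10\sum_{j=1}^{J+1}D_{j-1}(A,s)\sum_{i=1}^j\eta_i .\label{eq:Wupper}
\end{align}
\end{lem}

\begin{proof}
Run the algorithm through level $J+1$ for both inputs, with the same samplers. Call the selected labels $a_j$ and $b_j$, and call the vertices selected at the last level $U$ and $U'$. Let $\mu_j$ and $\nu_j$ be the laws of $\varphi_j$ and $\psi_j$ at a uniform vertex.

The sampler $S_j$ is independent of the earlier levels, so by induction $a_j\sim\mu_j$ and $b_j\sim\nu_j$. In particular, $U$ and $U'$ are uniform on $[n]$. Given $\omega$, they are uniform on $Q_{A,s}(\omega)$ and $Q_{B,t}(\omega)$, respectively. Let $(\omega',V,V')$ be an independent copy of $(\omega,U,U')$. Then
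\begin{equation}\label{eq:cond}
W_{A,s}(\omega,\omega')=\E[A(U,V)\mid\omega,\omega'],\qquad
W_{B,t}(\omega,\omega')=\E[B(U',V')\mid\omega,\omega'] .
\end{equation}

\emph{Lower bound.} Given the seeds, draw fresh uniform vertices $U^*\in Q_{A,s}(\omega)$ and $V^*\in Q_{A,s}(\omega')$. The pairs $(U,U^*)$ and $(V,V^*)$ are independent and have uniform marginals. By Jensen's inequality and the symmetry of $A$,
\begin{align*}
\E|A(U,V)-W_{A,s}(\omega,\omega')|&\le\E|A(U,V)-A(U^*,V^*)|\\
&\le\E\rho_A(U,U^*)+\E\rho_A(V,V^*)\le2D_J(A,s).
\end{align*}
The same bound holds for $(B,t)$. Lemma~\ref{lem:frac} and the triangle inequality now give \eqref{eq:Wlower}.

\emph{Upper bound.} By \eqref{eq:cond}, changing one argument at a time,
\begin{equation}\label{eq:tworho}
\norm{W_{A,s}-W_{B,t}}_1\le\E|A(U,V)-B(U',V')|\le2\,\E\rho_A(U,U')+|A-B| .
\end{equation}
Consider a label $a$ at level $j-1$ that has positive mass under both laws. Summing over the labels $x$ that extend it,
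\begin{align*}
\mu_{j-1}(a)\sum_x\left|\frac{\mu_j(x)}{\mu_{j-1}(a)}-\frac{\nu_j(x)}{\nu_{j-1}(a)}\right|
&\le\sum_x|\mu_j(x)-\nu_j(x)|+|\mu_{j-1}(a)-\nu_{j-1}(a)|\\
&\le2\sum_x|\mu_j(x)-\nu_j(x)| .
\end{align*}
Since $\pr[a_{j-1}=b_{j-1}=a]\le\mu_{j-1}(a)$, property \eqref{eq:sampler} yields
\[
\pr[a_{j-1}=b_{j-1},\ a_j\ne b_j]\le2\norm{\mu_j-\nu_j}_1\le4\eta_j .
\]
Hence $\pr[a_j\ne b_j]\le4\sum_{i\le j}\eta_i$. Now $\varphi_j(U)=a_j$ and $\psi_j(U')=b_j$, while $\varphi_j(U')\ne\psi_j(U')$ with probability $\eta_j$. Therefore
\[
\pr[\varphi_j(U)\ne\varphi_j(U')]\le5\sum_{i\le j}\eta_i .
\]
If $U\ne U'$, there is a first level $j\le J+1$ with $\varphi_j(U)\ne\varphi_j(U')$, and then $\rho_A(U,U')\le D_{j-1}(A,s)$. Summing over $j$ and substituting in \eqref{eq:tworho} proves \eqref{eq:Wupper}.
\end{proof}

\subsection{Choice of parameters}

Let $K=2^J$ be the least power of two with $K\ge C_1\lambda/\varepsilon$, where $C_1\ge3$. Since $1\le\lambda/\varepsilon\le(r/\varepsilon)^2$, we have $\log(eK)\le C\log(C_1)\log(er/\varepsilon)$. By Lemma~\ref{lem:vc}, the expected cell diameter of $k\le K$ uniform anchors is then at most $C\log(C_1)\lambda/k$. Fix the absolute constant $C_1$ so large that
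\begin{equation}\label{eq:K}
\E_sD_J(A,s)\le\varepsilon/480\qquad\text{for all }A\in\calG_{n,r}.
\end{equation}

Next let $M=\lceil C_2K\lambda/\varepsilon\rceil$, where $C_2\ge3$, and put
\[
\eta=\frac1{800KM},\qquad N=\min\{n,\ e(r+1)(2e/\eta)^r\} .
\]
We have $KM\le CC_2(r/\varepsilon)^6$, and so $\log N\le C\log(C_2)\lambda$. Fix the absolute constant $C_2$ so large that
\begin{equation}\label{eq:M}
N^{2K}e^{-M\varepsilon/6}\le1/10 .
\end{equation}
These choices give $K\le C\lambda/\varepsilon$, $M\le C\lambda^2/\varepsilon^2$ and $J\le C\log(e\lambda/\varepsilon)$.

For fixed $(A,s)$ and $(B,t)$, the bits of $Y(A,s)$ and $Y(B,t)$ differ independently, each with probability $q=\norm{W_{A,s}-W_{B,t}}_1$. Consequently,
\begin{equation}\label{eq:words}
\pr_{\mathsf z}[Y(A,s)\ne Y(B,t)]\le Mq,\qquad \pr_{\mathsf z}[Y(A,s)=Y(B,t)]\le e^{-Mq}.
\end{equation}

\subsection{Stability}

By invariance, we may relabel $B$ so that $|A-B|=\delta(A,B)=\delta$. Use the same uniform anchors $t=s$ in both graphs. Let $\chi(v)$ be the fraction of $u$ with $A(u,v)\ne B(u,v)$. Then $\E\chi(s_k)=\delta$ and
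\[
\eta_i\le\sum_{k\le\min\{2^i,K\}}\chi(s_k).
\]

Fix $k$ and $j\ge2$. Among the first $2^{j-1}$ anchors, at least $2^{j-2}$ have an index other than $k$. Their cell diameter is at least $D_{j-1}(A,s)$ and is independent of $s_k$. Therefore
\[
\E[\chi(s_k)D_{j-1}(A,s)]\le C\lambda2^{-j}\delta ,
\]
and this also holds for $j=1$. Since $\sum_{i\le j}2^i\le2^{j+1}$, averaging \eqref{eq:Wupper} over $s$ gives
\[
\E_s\norm{W_{A,s}-W_{B,s}}_1\le C\lambda J\delta .
\]
By \eqref{eq:words},
\[
\norm{\Psi^\varepsilon(A)-\Psi^\varepsilon(B)}_1\le2\,\pr_{\mathsf z,s}[Y(A,s)\ne Y(B,s)]\le CM\lambda J\delta\le L_\varepsilon\delta .
\]

\subsection{Separation}

Assume $\delta(A,B)\ge\varepsilon$. Call $s$ \emph{good} if $D_J(A,s)\le\varepsilon/48$, and call $t$ good if $D_J(B,t)\le\varepsilon/48$. By \eqref{eq:K} and Markov's inequality, a uniform sequence fails to be good with probability at most $1/10$. For good $s$ and $t$, \eqref{eq:Wlower} gives $\norm{W_{A,s}-W_{B,t}}_1\ge\varepsilon/4$.

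Round each anchor in $s$ by the map of Lemma~\ref{lem:vc} for $A$, and call the result $\tilde s$. Define $\tilde t$ in the same way, using $B$. For the two inputs $(A,s)$ and $(A,\tilde s)$, the symmetry of $A$ gives $\eta_i\le2^i\eta$. So \eqref{eq:Wupper} gives
\begin{equation}\label{eq:round}
\norm{W_{A,s}-W_{A,\tilde s}}_1\le10\sum_{j=1}^{J+1}2^{j+1}\eta\le80K\eta=\frac1{10M}\le\frac{\varepsilon}{24},
\end{equation}
and likewise for $B$. Thus $\norm{W_{A,\tilde s}-W_{B,\tilde t}}_1\ge\varepsilon/6$ for all good $s$ and $t$.

Consider the sets of words
\[
T_A=\{Y(A,\tilde s):s\text{ good}\},\qquad T_B=\{Y(B,\tilde t):t\text{ good}\},
\]
which depend on $\mathsf z$. There are at most $N^{2K}$ pairs $(\tilde s,\tilde t)$. By \eqref{eq:M} and \eqref{eq:words}, the two sets intersect with probability at most $1/10$.

By \eqref{eq:words} and \eqref{eq:round}, rounding changes a given word with probability at most $1/10$. Hence $\pr_{\mathsf z,s}[Y(A,s)\in T_A]\ge8/10$ and $\pr_{\mathsf z,t}[Y(B,t)\in T_B]\ge8/10$. It follows that $\pr_{\mathsf z,t}[Y(B,t)\in T_A]\le3/10$, and
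\[
\norm{\Psi^\varepsilon(A)-\Psi^\varepsilon(B)}_1\ge2\left(\frac8{10}-\frac3{10}\right)=1 .
\]
This completes the proof of Proposition~\ref{prop:scale}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

By \eqref{eq:root}, it suffices to construct an invariant map into $L_1$ that is $1$-Lipschitz for $\delta$ and satisfies the square of the stated lower bound. Direct sums below are $L_1$ sums, so distances add. Put $\varepsilon_i=2^{-i}$. For $\delta\in(0,1]$, the least $i\ge1$ with $\varepsilon_i\le\delta$ satisfies $\varepsilon_i\ge\delta/2$.

\paragraph{All graphs.}
Take $r=I=\lceil\log_2n\rceil$ in Proposition~\ref{prop:scale}. For $1\le i\le I$,
\begin{equation}\label{eq:Lall}
L_{\varepsilon_i}\le C\varepsilon_i^{-2}\log^4n .
\end{equation}
Let $\iota(A)$ be the standard basis vector indexed by the isomorphism class of $A$, and consider
\[
\frac{\iota}{2n^2}\ \oplus\ \bigoplus_{i=1}^I\frac{\Psi^{\varepsilon_i}}{2IL_{\varepsilon_i}} .
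\]
For non-isomorphic graphs at distance $\delta$, the first summand contributes exactly $1/n^2\le\delta/2$. The other summands together contribute at most $\delta/2$. If $\delta\ge1/n$, the least $i\ge1$ with $\varepsilon_i\le\delta$ is at most $I$, and its summand contributes at least $1/(2IL_{\varepsilon_i})\ge c\delta^2/\log^5n$. If $\delta<1/n$, the first summand already suffices. This proves \eqref{eq:upper}.

\paragraph{Bounded VC dimension.}
Use $\bigoplus_{i\ge1}\Psi^{\varepsilon_i}/(2i^2L_{\varepsilon_i})$. This map is $1$-Lipschitz because $\sum_i1/(2i^2)<1$. For the least $i\ge1$ with $\varepsilon_i\le\delta$, we have
\[
i\le C\log(e/\delta),\qquad L_{\varepsilon_i}\le C\delta^{-2}r^3\log^4(er/\delta).
\]
That summand contributes at least $c\delta^2/(r^3\log^6(er/\delta))$, which proves \eqref{eq:upperVC}.\qed

\section{Proof of Theorem \ref{thm:lower}}

Let $m$ be the largest multiple of $6$ with $m\le\min\{n/12,\,10^{-5}/\varepsilon\}$. By taking the constant in the theorem large, we may assume that $m$ exceeds any given absolute constant. Also $1/m\le C(\varepsilon+1/n)$. Take $H$ and $Z$ from Section~\ref{sec:codes}, and let $I_i\subset[m/2]$ be the support of column $i$ of $H$.

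\subsection{The graphs}

For $b\in\bF_2^m$, define a base graph on $12m$ vertices.
\begin{itemize}
\item For each $j\in[m/2]$, there is a \emph{variable block} with two vertices, $(j,0)$ and $(j,1)$.
\item For each $i\in[m]$, there is an \emph{equation block} with four vertices $[i,y]$, one for each $y\in\bF_2^{I_i}$ with $\sum_jy_j=b_i$. The vertex $[i,y]$ is adjacent to $(j,y_j)$ for each $j\in I_i$.
\item There are $7m$ ordered \emph{ruler} vertices. Number the equation blocks $1,\dots,m$ and the variable blocks $m+1,\dots,3m/2$. Every vertex of block $k$ is adjacent to the first $5m+k$ ruler vertices.
\end{itemize}
The vertices of block $k$ have degree $5m+k+3$ if $k\le m$, and degree $5m+k+12$ otherwise. Ruler vertices have degree at most $5m$. So the degree of a block vertex identifies its block, in the same way for every $b$.

Let $w=\lfloor n/(12m)\rfloor\ge n/(24m)$. Replace every base vertex by $w$ nonadjacent copies, replace every edge by a complete bipartite graph, and add isolated vertices to reach $n$ vertices. Call the result $A_b$.

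\paragraph{VC dimension.}
A shattered set contains no isolated vertex and no two copies of one base vertex. The traces of neighborhoods on the ruler form a chain, so the set contains at most one ruler vertex. On its block vertices, the neighborhoods of ruler vertices form a chain, and every other neighborhood has at most $12$ elements. Thus $14$ block vertices cannot be shattered, since their subsets of size $13$ do not form a chain. Hence $A_b\in\calG_{n,14}$.

\paragraph{Invariance.}
For $x\in\bF_2^{m/2}$, the map $(j,a)\mapsto(j,a+x_j)$, $[i,y]\mapsto[i,y+x|_{I_i}]$, which fixes the ruler, shows that $A_b$ is isomorphic to $A_{b+H^{\mathsf T}x}$. So $b\mapsto F(A_b)$ is invariant under $Z$.

\subsection{Near and far pairs}

To pass from $b$ to $b+e_i$, flip one fixed coordinate of $y$ in each vertex $[i,y]$. This moves four edges of the base graph, which takes eight edits. Therefore
\begin{equation}\label{eq:near}
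\delta(A_b,A_{b+e_i})\le16w^2/n^2\le1/m^2 .
\end{equation}

\begin{lem}\label{lem:sound}
The edit distance between $A_b$ and $A_{b'}$ is at least $w^2\operatorname{dist}(b+b',Z)/13$, where $\operatorname{dist}$ is the Hamming distance.
\end{lem}

\begin{proof}
Let $\pi$ be a bijection from the vertices of $A_b$ to those of $A_{b'}$, and let $E$ be the number of unordered pairs whose adjacency it does not preserve. Call a copy of a block vertex \emph{displaced} if its image is not a copy of a vertex in the same block. The degree of a displaced vertex differs from the degree of its image by at least $w$. The absolute degree differences sum to at most $2E$, so at most $2E/w$ vertices are displaced.

Select the base vertices $(j,0)$, and one base vertex $[i,y]$ from each equation block. Choose an independent uniform copy of each selected vertex. In expectation, at most $2E/w^2$ chosen copies are displaced, and at most $E/w^2$ pairs of chosen copies are not preserved.

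If the chosen copy of $(j,0)$ is not displaced, its image is a copy of some $(j,x_j)$. Otherwise set $x_j=0$. This defines a random $x\in\bF_2^{m/2}$.

Consider equation $i$. Suppose that its chosen copy and the chosen copies of its three variables are not displaced, and that the three pairs joining the former to the latter are preserved. Let the chosen copy of $[i,y]$ be mapped to a copy of $[i,y']$. For each $j\in I_i$, we then have $y_j=0$ if and only if $y'_j=x_j$. This means $y'_j=y_j+x_j$, and summing over $j$ gives $b_i+b'_i=(H^{\mathsf T}x)_i$.

Each chosen copy takes part in at most six equations, and each pair takes part in at most one. So the expected Hamming distance between $b+b'$ and $H^{\mathsf T}x\in Z$ is at most $6\cdot2E/w^2+E/w^2=13E/w^2$.
\end{proof}

By Lemma~\ref{lem:far}, at least half of all pairs $(b,b')$ satisfy $\operatorname{dist}(b+b',Z)\ge m/20$. For these pairs, Lemma~\ref{lem:sound} gives
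\[
\delta(A_b,A_{b'})\ge\frac2{n^2}\cdot\frac{w^2m}{260}\ge\frac1{130\cdot576\,m}\ge\frac{10^{-5}}m\ge\varepsilon .
\]
Apply Lemma~\ref{lem:poincare} to $f(b)=F(A_b)$. With \eqref{eq:near}, it gives $\sep_F(\varepsilon)\le\kappa^{-1/2}\osc_F(1/m^2)$, which proves \eqref{eq:lower}.\qed

\section{Proof of Corollary \ref{cor:distortion}}

We may assume that $n$ is large, since the remaining cases only affect the constants.

\paragraph{Lower bounds.}
Suppose that $a\,\delta^\theta\le\norm{F(A)-F(B)}\le\delta^\theta$ for all pairs, where $\theta\in\{1/2,1\}$. Theorem~\ref{thm:lower} with $\varepsilon=1/n$ gives $an^{-\theta}\le Cn^{-2\theta}$. So the distortion is at least $cn^\theta$, which proves the first and third rows. By \eqref{eq:root}, a map into $L_1$ with distortion $T$ for $\delta$ gives a feature map with distortion $\sqrt T$ for $d$. The second row follows.

\paragraph{Upper bounds.}
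Let $\varepsilon_*=(\log^2n)/n$. In the notation of Appendix~\ref{sec:proofupper}, consider
\[
\varepsilon_*\iota\ \oplus\bigoplus_{i\ge1:\ \varepsilon_i\ge\varepsilon_*}\varepsilon_i\Psi^{\varepsilon_i}.
\]
By \eqref{eq:Lall}, its Lipschitz constant for $\delta$ is at most $\varepsilon_*n^2+C\varepsilon_*^{-1}\log^4n\le Cn\log^2n$. If $0<\delta<2\varepsilon_*$, the first summand separates the pair by at least $\delta$. Otherwise, a summand with $\delta/2\le\varepsilon_i\le\delta$ separates it by at least $\delta/2$. This proves the second row, and \eqref{eq:root} gives the first.

For the third row, use the map in \eqref{eq:upper}. Non-isomorphic graphs have $\delta\ge1/n^2$, so $\norm{F(A)-F(B)}\le\sqrt\delta\le n\delta$.\qed

\section{Proof of Theorem \ref{thm:dichotomy}}

If the VC dimension is bounded, the second part of Theorem~\ref{thm:upper} provides size-independent features. If it is unbounded, it suffices to prove \eqref{eq:dichotomy}. Indeed, size-independent features would then satisfy $0<\alpha_-(c)\le C\alpha_+(C/\log n)\to0$.

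A hereditary class of unbounded VC dimension contains all bipartite graphs, all split graphs, or all complements of bipartite graphs \cite{BLLPT,Lozin}. We can therefore fix a \emph{type}, clique or independent set, for a left side and for a right side, so that $\calP$ contains every graph whose two sides have these types.

Set $\gamma=1/200$ and $\beta=10^{-8}$. Let $m$ be the largest multiple of $6$ with $m\le\log_2n$, and take $Z$ from Section~\ref{sec:codes}. Then $|Z|\le\sqrt n$. We assume throughout that $n$ exceeds a sufficiently large absolute constant. As in the earth mover's distance bound of \cite{KN}, we will represent a coset of $Z$ by a cloud of points. Here the coordinates also have to be protected against relabeling.

\subsection{A rigid core}

\begin{lem}\label{lem:rigid}
For large $m$, there is a graph $R$ with two sides of size $m$, of the prescribed types, such that $|R-R^\tau|\ge\gamma/40$ for every permutation $\tau$ that moves at least a fraction $\gamma$ of the vertices.
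\end{lem}

\begin{proof}
Choose the edges between the sides by independent fair coins, and fix such a $\tau$. At least $\gamma m^2$ cross pairs contain a moved vertex, and at most $m$ of these are fixed by $\tau$ as unordered pairs. For a remaining pair $f$, the set $\{f,\tau f\}$ meets the corresponding set of at most two other pairs. So we can choose at least $0.3\gamma m^2$ of these pairs for which the sets are disjoint.

For the chosen pairs, the events $R(f)\ne R(\tau f)$ are independent and have probability $1/2$. By Hoeffding's inequality, at least a quarter of them occur, except with probability $e^{-cm^2}$. In that case
\[
|R-R^\tau|\ge\frac{2\cdot0.075\,\gamma m^2}{(2m)^2}\ge\frac\gamma{40}.
\]
Since $(2m)!\,e^{-cm^2}<1$ for large $m$, some $R$ works for every $\tau$.
\end{proof}

Let $w=\lfloor(1-\beta)n/(2m)\rfloor$. The \emph{core} consists of $w$ copies of each vertex of $R$, with edges between the sides as in $R$. Add $p=n-2mw$ further vertices to the right side, and call them \emph{probes}. Then $\beta n\le p\le2\beta n$. Give each side, including its probes, the prescribed type.

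For $b\in\bF_2^m$, define $A_b$ as follows. For every $y\in b+Z$, take $\lfloor p/|Z|\rfloor$ probes, and join them to the copies of the $i$th left vertex exactly when $y_i=1$. These probes are \emph{active}, and there are at least $\beta n/2$ of them. The other probes have no neighbor on the left.

Then $A_b\in\calP$, and its isomorphism class depends only on $b+Z$. Passing from $b$ to $b+e_i$ changes at most $pw$ pairs, so
\begin{equation}\label{eq:near2}
\delta(A_b,A_{b+e_i})\le2pw/n^2\le1/m .
\end{equation}

\subsection{Far pairs}

The adjacency of any vertex of $A_{b'}$ to the other left vertices is described by a vector in $\bF_2^m$. These vectors lie in a set $P_{b'}$ that consists of $b'+Z$, the $m$ vectors given by the right side of $R$, and the two constant vectors. Thus $|P_{b'}|\le2\cdot2^{m/2}$.

Call an active probe of $A_b$ \emph{remote} if its vector is at Hamming distance at least $m/20$ from $P_{b'}$. For independent uniform $b,b'$ and fixed $z\in Z$, the vector $b+z$ is uniform and independent of $P_{b'}$. By Lemma~\ref{lem:far} and Markov's inequality, at least half of all pairs $(b,b')$ have at least $\beta n/4$ remote probes. We claim that every such pair satisfies
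\begin{equation}\label{eq:far2}
\delta(A_b,A_{b'})\ge\beta/640 .
\end{equation}

Let $\pi$ attain this distance. We may assume $|A_b-A_{b'}^\pi|\le\beta$. By changing $\pi$ at no more than $p$ core vertices, we obtain a permutation $\tilde\pi$ of the core. Since $(2mw)^2\ge n^2/2$, the fraction of ordered core pairs whose adjacency $\tilde\pi$ does not preserve is at most $2(\beta+4\beta)=10\beta$.

Choose a uniform core vertex $u$, and let $U$ and $U'$ be the vertices of $R$ of which $u$ and $\tilde\pi u$ are copies. The core agrees with $R$ except possibly on pairs of copies of one vertex, and these form a fraction $1/(2m)$ of all pairs. So, for an independent copy $(V,V')$,
\[
\E|R(U,V)-R(U',V')|\le10\beta+1/m\le11\beta .
\]
The permutation $\tau$ of Lemma~\ref{lem:frac} therefore has $\E|R-R^\tau|\le33\beta$. By Lemma~\ref{lem:rigid} and Markov's inequality,
\[
\pr[U\ne U']\le\gamma+1320\beta/\gamma .
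\]
We changed $\pi$ on at most a fraction $4\beta$ of the core, and $1320\beta/\gamma+4\beta\le\gamma$. Hence $\pi$ maps all but at most $2\gamma\cdot2mw$ core vertices to copies of the same vertex of $R$.

Now let $x$ be a remote probe. Its vector differs from the vector of $\pi x$ in at least $m/20$ coordinates. Each of these coordinates has $w$ copies on the left. Every such copy that $\pi$ maps to a copy of the same vertex gives a nonzero entry in row $x$ of $A_b-A_{b'}^\pi$. Since $mw\ge n/4$, this row has at least
\[
mw/20-4\gamma mw\ge n/160
\]
nonzero entries. Summing over the remote probes proves \eqref{eq:far2}.

Finally, apply Lemma~\ref{lem:poincare} to $f(b)=F(A_b)$. With \eqref{eq:near2} and \eqref{eq:far2}, it gives
\[
\sep_F(\beta/640)\le\kappa^{-1/2}\osc_F(1/m).
\]
Since $m\ge c\log n$, this proves \eqref{eq:dichotomy}.\qed

\end{document}
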